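# Chromatic Nearest Neighbor Searching from Color Counts: A Query Sensitive Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chromatic nearest neighbor query asks for the most frequent color among the $k$ data points closest to a query point in $R^d$. Mount, Netanyahu, Silverman and Wu answer such queries from the color counts of $O(n)$ stored subsets of the data. They inspect $O(\log^2 n+\Delta^d)$ subsets when the *chromatic density* of the query is at least $1/\Delta$. We show that when $k$ is part of the query and may be large, no choice of $O(n)$ subsets does much better under their stopping rule. For $d\ge3$, two colors, and any $L_p$ metric with $1<p<\infty$, the rule needs $\Omega(\Delta^{d-2}/\log^3\Delta)$ subsets in the worst case. The subsets may overlap, have any shape, and depend on the colors. Up to logarithmic factors, the bound also holds for any deterministic hierarchical search of polylogarithmic depth that reads color counts, whatever its stopping rule, if the subsets do not depend on the colors.

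The proof also gives a lower bound of $\Omega(\epsilon^{-(d-2)}/\log^3(1/\epsilon))$ for approximate ball range counting with linear space in the semigroup model. To our knowledge, an exponent of $d-O(1)$ was previously known in this model only for restricted families of subsets, such as convex ones. For arbitrary families the known exponent was $d/2-O(1)$.

**Key words:** Chromatic nearest neighbors, query sensitive analysis, lower bounds, range counting, semigroup model, restricted isometries.

## 1 Introduction.

Let $P$ be a set of $n$ colored points in $R^d$. Given a point $q$ and an integer $k$, let $NN_k(q)$ denote the $k$ points of $P$ closest to $q$. The *chromatic $k$-nearest neighbor problem* is to preprocess $P$ so that the most frequent color in $NN_k(q)$ can be found quickly. This is the computation behind the $k$-nearest neighbor classifier. Since we prove lower bounds, it suffices to consider two colors, red and blue, and odd $k$.

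We call a norm *curved* if its unit sphere is $C^\infty$ and has nonzero Gaussian curvature near some point. Every $L_p$ norm with $1<p<\infty$ is curved, because $\sum z_i^p$ has a positive definite Hessian in the open positive orthant. Throughout, we fix a dimension $d\ge3$ and a curved norm $\|\cdot\|$. Constant factors may depend on both.

Mount, Netanyahu, Silverman and Wu [12] proposed measuring the difficulty of each query separately. Let $r_k$ be the distance from $q$ to its $k$th nearest neighbor. For two colors, their radius $r_\chi$ is the supremum of the $r\ge r_k$ for which the rarer color within distance $r$ of $q$ occurs at most $k/2$ times. The *chromatic density* of the query is
$$\delta=(r_\chi-r_k)/r_k .$$
Their data structure is a tree of size $O(n)$ with color counts at the nodes. The search stops once it has found nodes that cover $NN_k(q)$ and together contain at most $k/2$ points of one color. For $\delta\ge1/\Delta$ and $\Delta\ge2$, it visits $O(\log^2n+\Delta^d)$ nodes. They treat $k$ as a constant, but $k$ affects only the time per node, and not this bound on the number of nodes. Van der Horst, Löffler and Staals [9] later studied unbounded $k$, with worst-case bounds in terms of $n$.

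How far can the exponent $d$ be lowered by storing better subsets? The approximate range searching algorithm of Arya and Mount [2] gives $d-1$. One might hope for about $d/2$, since a ball can be approximated to within $1/\Delta$ by a polytope with $O(\Delta^{(d-1)/2})$ facets.

Known lower bounds for range searching do not exclude this. For $\epsilon$-approximate Euclidean ball queries with near-linear space, Arya, Malamatos and Mount [1] proved an exponent of $d/2-O(1)$ in $1/\epsilon$ for arbitrary stored subsets. Their exponent of $d-O(1)$ for counting assumes *convex generators*, meaning that each stored subset contains every data point in its convex hull. Exact halfspace queries show the same division. With linear space, Arya, Mount and Xia [3] obtain $n^{1-2/(d+1)}$ in general, and $n^{1-1/d}$ for counting with convex generators, both up to logarithmic factors. Other bounds assume a single partition tree [2], or limit the number of stored subsets containing each point [10]. The chromatic problem adds a further difficulty. The stopping rule limits how many extra points are covered, but not where they lie.

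We now describe our model. A *storage scheme* of size $m$ is a list $G_1,\dots,G_m$ of arbitrary subsets of $P$, each stored with its color counts. A *combination* is a function
$$\phi=\sum_{i=1}^m\alpha_i1_{G_i},\qquad -1\le\alpha_i\le1 .$$
Its *length* is the number of nonzero $\alpha_i$. It has *cancellation at most $h$* if each point lies in at most $h$ of the sets with $\alpha_i<0$. A combination is a *certificate* for the query $(q,k)$ if, for one of the color classes $P'$,
$$\phi\ge1_{NN_k(q)}\ \text{ on }P',\qquad\text{and}\qquad\sum_{x\in P'}\phi(x)\le k/2 .$$
The sum can be computed from the stored counts, and it shows that this color loses the vote. The stopping rule of [12] is the case of disjoint sets with coefficients 1. We do not charge for finding or verifying a certificate.

**Theorem 1.1** *Let $\Delta$ be sufficiently large, and let $\gamma,h\ge1$ satisfy $\gamma h^2\le\Delta^{d-2}/\log^3\Delta$. There is a set of $n=\Theta(\Delta^{d-1}/(\gamma h))$ red and blue points with the following property. For every storage scheme of size at most $\gamma n$, there is a query $(q,k)$ of chromatic density at least $1/\Delta$ for which every certificate with cancellation at most $h$ has length*
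$$\Omega\left(\frac{\Delta^{d-2}}{\gamma h^2\log^3\Delta}\right).\tag{1}$$

For comparison, the algorithm of [2] finds $O(\log n+\Delta^{d-1})$ disjoint nodes that cover the points within distance $r_k$ of $q$, and no point beyond $(1+1/(2\Delta))r_k$. These nodes form a certificate. Thus, with near-linear space and polylogarithmic cancellation, the best exponent lies between $d-2$ and $d-1$. Curvature is necessary, since in the $L_1$ and $L_\infty$ metrics range trees of near-linear size give certificates of polylogarithmic length.

Even unlimited cancellation leaves an exponent linear in $d$. A combination of length at most $h$ has cancellation at most $h$. Taking $\gamma$ constant and $h=\Delta^{(d-2)/3}/\log\Delta$ therefore gives a bound of $\Omega(h)$ for all certificates.

An algorithm might draw more subtle conclusions from the counts than a certificate does. Define a *hierarchical search of depth $h$* to be a deterministic algorithm that knows the point locations and the storage scheme, but learns the colors only by adaptively reading the counts of stored sets. It must be correct for every coloring. Any two sets read for one query must be nested or disjoint, and no point may lie in more than $h$ of them. Different queries may use entirely different hierarchies. The exact algorithm of [12] is such a search, with $h=O(\log n)$.

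**Theorem 1.2** *Let $\Delta,\gamma,h$ be as in Theorem 1.1. There is a set of $n=\Theta(\Delta^{d-1}/(\gamma h))$ uncolored points with the following property. For every storage scheme of size at most $\gamma n$ and every hierarchical search of depth $h$, there are a coloring and a query $(q,k)$ of chromatic density at least $1/\Delta$ for which the number of counts read is bounded below by (1).*

Both theorems concern searching by stored counts, and neither is a lower bound for general RAM algorithms. They also require $k$ to grow with $\Delta$, since $k$ singletons always suffice.

Our last result concerns range counting in the semigroup model over $(\mathbb N,+)$. Here a query is answered by expressing the set to be counted as a disjoint union of stored sets, and the cost is the number of sets used. For an $\epsilon$-approximate query with center $q$ and radius $r$, the set counted must include all points within distance $r$ of $q$, and none beyond $(1+\epsilon)r$.

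**Theorem 1.3** *In this model, with arbitrary stored sets, the following hold in the worst case.*

*(i) Let $\epsilon$ be sufficiently small, $n\ge\epsilon^{-(d-1)}$, and $1\le\gamma\le\epsilon^{-(d-2)}/\log^3(1/\epsilon)$. With $\gamma n$ stored sets, $\epsilon$-approximate ball counting costs $\Omega\big(\epsilon^{-(d-2)}/(\gamma\log^3(1/\epsilon))\big)$.*

*(ii) With $m\ge n$ stored sets, exact ball counting and exact halfspace counting each cost $\Omega\big(n/(m^{1/(d-1)}\log^3m)\big)$.*

Part (i) is within one of the exponent $d-1$ achieved in [2]. For halfspace counting with linear space and no convexity assumption, part (ii) raises the exponent from $1-2/(d+1)$ to $1-1/(d-1)$, an improvement for every $d\ge4$. The upper bound has exponent $1-1/d$ [11].

The plan of the proof is as follows. As in [1, 3, 6, 7], we take random points and show that no stored set is useful to many queries. In those arguments, a set is useful if it has many points near the boundary of the range. We instead measure its correlation with a function that oscillates across the boundary. Curvature makes the functions of different queries nearly orthogonal, as in Beck's Fourier method for discrepancy [4]. This alone is not enough, because there are far fewer data points than queries, and so orthogonality is lost on the data. We show that what we need survives if each set pays a fixed fee and a small price for each of its points. An accurate combination has a small total price, so it must pay many fees.

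Section 2 constructs the oscillating functions, and Section 3 restricts them to a random sample. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3.

## 2 Test Functions.

We scale space so that the query balls have radius $\Delta$, which is assumed to be sufficiently large. Let $S$ be the unit sphere of the norm, and let $\theta_0\in S$ be a point near which $S$ is smooth with nonzero Gaussian curvature. Put
$$U=\{x:\|x-\Delta\theta_0\|\le\Delta/2\},\qquad Q=\{q\in\mathbb Z^d:\|q\|\le\Delta/8\},$$
and let $B_q=\{x:\|x-q\|\le\Delta\}$. The random points will lie in $U$ and the query points in $Q$. Both $\mathrm{vol}(U)$ and $|Q|$ are $\Theta(\Delta^d)$. Let $\mu$ be the uniform probability measure on $U$.

We use the following standard theorem [14, Chapter VIII, Theorem 1]. If a measure $\sigma$ has a smooth, compactly supported density on a smooth hypersurface in $R^d$ with nowhere vanishing Gaussian curvature, then its Fourier transform satisfies
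$$|\hat\sigma(\xi)|=O\big(|\xi|^{-(d-1)/2}\big).\tag{2}$$
Multiplying the density by monomials shows that each partial derivative of $\hat\sigma$ also satisfies (2).

The next lemma provides one function per query. Each is small on average and correlates with its own ball, and together they satisfy a Bessel inequality.

**Lemma 2.1** *For every constant $b>0$ there is a constant $C_1$ such that, for all sufficiently large $\Delta$, there are functions $\psi_q:U\to[-1,1]$, $q\in Q$, with*

*(i) $\int|\psi_q|\,d\mu\le C_1/\Delta$,*

*(ii) $\int_{B_q}\psi_q\,d\mu\ge b/\Delta$, and*

*(iii) $\int\big(\sum_qc_q\psi_q\big)^2d\mu\le(C_1/\Delta)\sum_qc_q^2$ for all real numbers $c_q$.*

**Proof:** Write $z=\rho\theta$ with $\rho=\|z\|$ and $\theta\in S$. Then $dz=\rho^{d-1}d\rho\,d\omega(\theta)$, where $\omega$ has a smooth positive density on $S$ near $\theta_0$. Choose a smooth cutoff $\kappa:S\to[0,1]$ with $\kappa(\theta_0)=1$, supported inside the curved patch and within distance $1/8$ of $\theta_0$. The measure $d\sigma=\kappa\,d\omega$ satisfies (2).

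Fix a smooth function $H$, compactly supported in $(-1,1)$, whose derivatives satisfy $H^{(d-1)}(0)>0$ and $|H^{(d)}|\le2^{-d}$. For a constant $A\ge1$ to be chosen, define
$$f(\rho\theta)=\Big(\frac\Delta\rho\Big)^{d-1}\kappa(\theta)\,H^{(d)}\Big(\frac{\rho-\Delta}A\Big),\qquad\psi_q(x)=\int_{[0,1]^d}f(x-q-y)\,dy .$$
For $\Delta\ge2A$ we have $|f|\le1$, and hence $|\psi_q|\le1$. The support of $\psi_q$ is within distance $\Delta/4+A+O(1)$ of $\Delta\theta_0$, so it lies in $U$. Part (i) follows from
$$\int|\psi_q|\le\int|f|\le2A\,\sigma(S)\,\Delta^{d-1}.$$

For (ii), polar coordinates give
$$\int_{B_0}f=A\,\sigma(S)\,H^{(d-1)}(0)\,\Delta^{d-1}.$$
The integral of $\psi_q$ over $B_q$ is the average, over $y\in[0,1]^d$, of the integral of $f$ over $B_0-y$. The symmetric difference of $B_0-y$ and $B_0$ has volume $O(\Delta^{d-1})$, with a constant independent of $A$. Since $|f|\le1$, part (ii) holds once $A$ is large enough in terms of $b$. Fix such an $A$.

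For (iii), polar coordinates give
$$\hat f(\xi)=\Delta^{d-1}\int_{\Delta-A}^{\Delta+A}H^{(d)}\Big(\frac{\rho-\Delta}A\Big)\,\hat\sigma(\rho\xi)\,d\rho .$$
If $|\xi|\ge1$, this is $O(\Delta^{(d-1)/2})$ by (2). If $0<|\xi|<1$, integrate by parts $d$ times and apply (2) to the derivatives of $\hat\sigma$ of order $d$. We obtain
$$|\hat f(\xi)|=O\big(\Delta^{d-1}|\xi|^d(\Delta|\xi|)^{-(d-1)/2}\big)=O\big(\Delta^{(d-1)/2}\big).$$
Now $\sum c_q\psi_q=f*w$, where $w=\sum c_q1_{q+[0,1]^d}$ and $\int w^2=\sum c_q^2$. By Plancherel's theorem, $\int(f*w)^2=O(\Delta^{d-1})\sum c_q^2$. Dividing by $\mathrm{vol}(U)$ gives (iii). $\square$

## 3 Random Points.

Let $X$ consist of $N$ independent points with distribution $\mu$, where
$$\Delta\log^2\Delta\le N\le\Delta^d .\tag{3}$$
An event holds *with high probability* if its probability tends to 1 as $\Delta\to\infty$, uniformly in the nonconstant parameters. For a function $\psi$ and a set $G\subseteq X$, write $\psi(G)=\sum_{x\in G}\psi(x)$. Write $t_+=\max(t,0)$.

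We use Bernstein's inequality in the following form. Consider $\ell$ independent, identically distributed variables, each of variance at most $V$ and always within 3 of its mean. The probability that their average exceeds the mean by at least $\lambda$ is at most
$$\exp\big(-\ell\lambda^2/(2V+2\lambda)\big),\tag{4}$$
and the same holds for deviations below the mean.

Define the *price* of a point $x$ for the query $q$ to be
$$\pi_q(x)=|\psi_q(x)|+1/\Delta .$$
The following lemma bounds the total usefulness of any subset of $X$, after the price and a fee are deducted. The proof captures the level sets of a long sum of test functions by those of a short random subsum, which are few enough for a union bound. This device is Maurey's empirical method. Its use at each scale separately follows work on restricted isometries by Rudelson and Vershynin [13], Bourgain [5], and especially Haviv and Regev [8]. Here the price also controls the variance of the subsum, and this keeps the fee small.

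**Lemma 3.1** *There is a constant $C_2$, depending on $C_1$, with the following property. Let $\Delta^{-d}\le\eta\le1$, and define the gain of $G$ for $q$ by*
$$g_q(G)=\Big(|\psi_q(G)|-\eta\,\pi_q(G)-\frac{C_2}\eta\log^3\Delta\Big)_+ .$$
*With high probability, every $G\subseteq X$ satisfies $\sum_{q\in Q}g_q(G)\le C_2N/\eta$.*

**Proof:** Let $L=(d+1)\ln\Delta$, so that $e^L\ge\max(4N,2|Q|)$. A *threshold* is a number $\tau=2^j\eta/\Delta\le1$, where $j\ge0$ is an integer. There are $O(L)$ thresholds. For each of them put $\ell=\ell(\tau)=\lceil300L/(\eta\tau)\rceil$.

A sequence $(q_1,s_1),\dots,(q_\ell,s_\ell)$ in $Q\times\{-1,1\}$ defines a *$\tau$-canonical set*
$$F=\Big\{x\in U:\ \frac1\ell\sum_{i=1}^\ell\Big(s_i\psi_{q_i}(x)-\frac\eta4|\psi_{q_i}(x)|\Big)\ge\frac\tau4\Big\}.$$
There are at most $e^{\ell L}$ such sets, and they do not depend on $X$. Each satisfies $\mathbf E\,e^{|X\cap F|}\le e^{2N\mu(F)}$. By Markov's inequality, the bound
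$$|X\cap F|\le2N\mu(F)+2\ell L\tag{5}$$
fails with probability at most $e^{-2\ell L}$. Thus with probability $1-O(Le^{-L})$, it holds for all thresholds and all canonical sets. Fix such an $X$.

Consider any nonempty $Y\subseteq Q$ and any signs $s_q$, $q\in Y$. Put
$$u=\frac1{|Y|}\sum_{q\in Y}s_q\psi_q,\qquad v=\frac1{|Y|}\sum_{q\in Y}|\psi_q| ,$$
and let $X_\tau=\{x\in X:u(x)\ge\tau,\ \eta v(x)\le2\tau\}$. We claim that
$$|X_\tau|=O\Big(\frac N{\Delta|Y|\tau^2}+\frac{L^2}{\eta\tau}\Big).\tag{6}$$

To see this, draw $q_1,\dots,q_\ell$ independently and uniformly from $Y$, give them the signs $s_{q_i}$, and let $F$ be the resulting canonical set. For a fixed $x$, the terms in the definition of $F$ have mean $u(x)-\eta v(x)/4$, absolute value at most $5/4$, and variance at most $2v(x)$. We consider two cases.

- If $x\in X_\tau$, the mean is at least $\tau/2$. So $x\notin F$ requires a downward deviation of at least $\lambda=\tau/4$.
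- If $x\in U$ and $u(x)\le\tau/8$, then $x\in F$ requires an upward deviation of at least $\lambda=\tau/8+\eta v(x)/4$.

In both cases $\lambda\ge\tau/8$ and $v(x)\le8\lambda/\eta$. By (4), the deviation has probability at most
$$\exp(-\ell\eta\lambda/34)\le\exp(-\ell\eta\tau/272)\le e^{-L}.$$

By the first case, $X_\tau\subseteq F$ with probability at least $1-Ne^{-L}\ge3/4$. By the second case and Lemma 2.1(iii),
$$\mathbf E\,\mu(F)\le\mu\{u>\tau/8\}+e^{-L}\le\frac{64C_1}{\Delta|Y|\tau^2}+\frac1{4N}.$$
With probability at least $1/2$, $\mu(F)$ is at most twice this bound. Some canonical set therefore has both properties, and applying (5) to it proves (6).

Suppose that $x\in X$ and $u(x)-\eta v(x)-\eta/\Delta>0$. Then $\tau\le u(x)<2\tau$ for some threshold $\tau$. Also $\eta v(x)<u(x)$, so $x\in X_\tau$. Summing (6) over the thresholds, the smallest of which is $\eta/\Delta$, gives
$$\sum_{x\in X}\Big(u(x)-\eta v(x)-\frac\eta\Delta\Big)_+\le\sum_\tau2\tau|X_\tau|\le\frac{C_2}\eta\Big(\frac N{|Y|}+\log^3\Delta\Big)\tag{7}$$
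for a suitable constant $C_2$.

Finally, given $G\subseteq X$, let $Y=\{q:g_q(G)>0\}$, and let $s_q$ be the sign of $\psi_q(G)$. If $Y$ is empty there is nothing to prove. Otherwise,
$$\sum_{q\in Q}g_q(G)=|Y|\sum_{x\in G}\Big(u(x)-\eta v(x)-\frac\eta\Delta\Big)-|Y|\,\frac{C_2}\eta\log^3\Delta ,$$
which is at most $C_2N/\eta$ by (7). $\square$

## 4 Query Sensitive Analysis.

We first show that most of the balls $B_q$ cannot be approximated by short combinations, wherever the errors are placed. We then show that a chromatic query requires such an approximation.

### 4.1 Approximating a Ball.

Given a constant $a$, call a combination $\phi$ of subsets of $X$ *accurate* for $q$ if
$$\sum_{x\in X}|\phi(x)-1_{B_q}(x)|\le aN/\Delta .$$

**Lemma 4.1** *For every constant $a\ge1$ there is a constant $0<c\le1$ with the following property. Let $N$ satisfy (3), let $1\le h\le\Delta^{d-1}$, and put*
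$$T=\frac{cN}{h\Delta\log^3\Delta}.$$
*With high probability, for every list $G_1,\dots,G_m$ of subsets of $X$ with $mh\le c\Delta^{d-1}$, at least half of the points $q\in Q$ have no accurate combination with length at most $T$ and cancellation at most $h$.*

**Proof:** Apply Lemma 2.1 with $b=a+3$. The functions $\psi_q1_{B_q}$ and $|\psi_q|$ have second moments at most $C_1/\Delta$. By (4), their averages over $X$ deviate from their means by $1/\Delta$ or more with probability $\exp(-\Omega(N/\Delta))$. Hence, by (3), with high probability all $q\in Q$ satisfy
$$\psi_q(X\cap B_q)\ge(a+2)N/\Delta,\qquad\pi_q(X)\le(C_1+2)N/\Delta .\tag{8}$$
Let $\eta=1/\big((3C_1+6+2a)h\big)$, which is at least $\Delta^{-d}$. Assume that (8) and the conclusion of Lemma 3.1 both hold.

Suppose that $\phi=\sum\alpha_i1_{G_i}$ is accurate for $q$, with length at most $T$ and cancellation at most $h$. Since $|\psi_q|\le1$, accuracy and (8) give
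$$\sum_i|\alpha_i|\,|\psi_q(G_i)|\ge\sum_{x\in X}\phi(x)\psi_q(x)\ge2N/\Delta .\tag{9}$$

Next we bound the total price. At each point of $X$,
$$\sum_i|\alpha_i|1_{G_i}\le\phi+2h\le3h+|\phi-1_{B_q}| .$$
Multiply by $\pi_q$, which is at most 2, and sum over $X$. We obtain
$$\sum_i|\alpha_i|\,\pi_q(G_i)\le\big(3h(C_1+2)+2a\big)\frac N\Delta\le\frac N{\eta\Delta}.\tag{10}$$

Since $|\alpha_i|\le1$ and $\sum|\alpha_i|\le T$, inequalities (9) and (10) yield
$$\sum_ig_q(G_i)\ge\sum_i|\alpha_i|\,g_q(G_i)\ge\frac{2N}\Delta-\frac N\Delta-T\,\frac{C_2}\eta\log^3\Delta\ge\frac N{2\Delta},$$
provided that $c$ is small enough.

By Lemma 3.1, the total gain of all the sets over all queries is at most $mC_2N/\eta$. The number of points $q$ that have such a combination is therefore at most $2C_2m\Delta/\eta=O(mh\Delta)=O(c\Delta^d)$. For small enough $c$, this is at most $|Q|/2$. $\square$

We call a point $q$ with no such combination *hard* for the list.

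### 4.2 Certificates.

Let $R_q=\{x:\Delta<\|x-q\|\le\Delta+1\}$. Since $\mu(R_q\cap U)=O(1/\Delta)$, it follows from (3) and (4) that with high probability
$$|X\cap R_q|\le a_0N/\Delta\qquad\text{for all }q\in Q,\tag{11}$$
where $a_0\ge1$ depends only on $d$ and the norm.

Let $c$ be the constant of Lemma 4.1 for $a=75a_0$. Given $\Delta,\gamma,h$ as in Theorem 1.1, put
$$N=\Big\lfloor\frac{c\Delta^{d-1}}{4\gamma h}\Big\rfloor .$$
The assumption on $\gamma h^2$ implies (3) and $h\le\Delta^{d-1}$. Thus Lemma 4.1 applies to all lists of at most $4\gamma N$ sets, and $T$ has the order shown in (1). Fix an $X$ that satisfies the lemma and (11), and has no point on the boundary of any $R_q$.

The data set is $P=X\cup X'\cup Z$. The set $X'$ contains a *twin* of each point of $X$, placed so close to it that the two lie in the same balls $B_q$ and the same shells $R_q$. The set $Z$ consists of $z$ points within distance 1 of the origin, where $z$ is odd and
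$$2a_0N/\Delta\le z\le3a_0N/\Delta .$$
Every $B_q$ contains $Z$, and $n=2N+z\le3N$. With each $q\in Q$ we use the odd integer
$$k_q=|P\cap B_q|=2|X\cap B_q|+z,$$
so that $NN_{k_q}(q)=P\cap B_q$.

Call a coloring *paired* if $Z$ is red and each point of $X$ differs in color from its twin. Under such a coloring the vote is close, but the chromatic density is not too small.

**Lemma 4.2** *Under every paired coloring and for every $q\in Q$, red wins the query $(q,k_q)$ by exactly $z$ votes, and the chromatic density is at least $1/\Delta$.*

**Proof:** The votes of twins cancel, which proves the first claim. By (11), the number of blue points within distance $\Delta+1$ of $q$ is at most $|X\cap B_q|+z/2=k_q/2$. Hence $r_\chi\ge\Delta+1$, while the $k_q$th nearest neighbor is at distance at most $\Delta$. $\square$

**Proof of Theorem 1.1:** Color $X$ blue and $X'\cup Z$ red. Given a storage scheme of size at most $\gamma n\le3\gamma N$, intersect its sets with $X$, and let $q$ be hard for the resulting list.

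Since red wins, a certificate $\phi$ for $(q,k_q)$ must have $P'=X$. Thus $\phi\ge1_{B_q}$ on $X$, and
$$\sum_{x\in X}|\phi(x)-1_{B_q}(x)|\le k_q/2-|X\cap B_q|=z/2\le aN/\Delta .$$
So the restriction of $\phi$ to $X$ is accurate. If its cancellation is at most $h$, its length exceeds $T$. $\square$

### 4.3 Hierarchical Searches.

For Theorem 1.2 we keep the same points but choose the paired coloring at random. Suppose that the sets read by a search do not approximate the ball well. Then we can exchange colors across its boundary, and reverse the vote without changing any count that was read.

**Proof of Theorem 1.2:** Append $P$ itself to the storage scheme, which then has $m\le4\gamma N$ sets. Let $q$ be hard for the list of their intersections with $X$.

A *hierarchy* is a family $\mathcal F$ of distinct stored sets that includes $P$, and in which any two sets are nested or disjoint. The *region* of $G\in\mathcal F$ consists of the points of $G$ that lie in no member of $\mathcal F$ properly contained in $G$. The regions partition $P$, and each member of $\mathcal F$ is a union of regions. Define
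$$y(\mathcal F)=\sum_{\text{regions }D}\min\big(|D\cap B_q|,\,|D\setminus B_q|\big).$$
A *swap* is a pair of points in the same region, one red and inside $B_q$, the other blue and outside.

We claim that for some paired coloring, every hierarchy with $|\mathcal F|\le T$ and $y(\mathcal F)\ge25z$ has $z$ disjoint swaps. Fix such a hierarchy. Within its regions we can form $25z$ disjoint pairs, each with one point inside $B_q$ and one outside. At least $24z$ of these pairs avoid $Z$. The two points of a pair are not twins of each other, and their twins lie in at most two other pairs. So we can greedily select $8z$ pairs in which no two points are twins.

Under a uniformly random paired coloring, each selected pair is a swap independently with probability $1/4$. By Chernoff's bound, fewer than $z$ of them are swaps with probability at most $e^{-z/4}$. Since $T\le z/\log^3\Delta$ and $m\le\Delta^{d-1}$, the number of hierarchies to consider is at most
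$$(m+1)^T=\exp\big(O(z/\log^2\Delta)\big).$$
A union bound proves the claim.

Run the search on this coloring and the query $(q,k_q)$, whose chromatic density is at least $1/\Delta$ by Lemma 4.2. Suppose that it reads $t$ counts, where $t+1\le T$. The nonempty sets read, together with $P$, form a hierarchy $\mathcal F$. If $y(\mathcal F)\ge25z$, exchange the two colors in each of $z$ disjoint swaps. The search reads the same counts and gives the same answer, but the lead of red has changed from $z$ to $-z$. This contradicts correctness, so $y(\mathcal F)<25z$.

Let $W$ be the union of the regions that have more than half of their points in $B_q$. The symmetric difference of $W$ and $P\cap B_q$ has size $y(\mathcal F)<25z\le aN/\Delta$. Put $\beta_G=1$ if the region of $G$ is one of those forming $W$, and $\beta_G=0$ otherwise. For $G\ne P$, let $G^*$ be the smallest member of $\mathcal F$ properly containing $G$. Telescoping along the chain of sets that contain a given point shows that
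$$1_W=\beta_P1_P+\sum_{G\in\mathcal F\setminus\{P\}}(\beta_G-\beta_{G^*})1_G .$$
This combination has length at most $T$ and cancellation at most $h$, and its restriction to $X$ is accurate. This contradicts the hardness of $q$.

Hence $t+1>T$. A correct search must read at least one count, so $t\ge T/2$. $\square$

## 5 Range Counting.

A disjoint union of stored sets is a combination without cancellation, so Lemma 4.1 applies directly.

**Proof of Theorem 1.3:** For (i), let $\Delta=1/\epsilon$ and $h=1$, and take $N$ and $X$ as in Section 4.2. Then $N\le n$. Use $\lfloor n/N\rfloor\ge n/(2N)$ widely separated translates of $X$, and place any remaining points far away. Some translate wholly contains at most $2\gamma N$ of the nonempty stored sets. Identify this translate with $X$, and let $q$ be hard for these sets.

A valid answer for the ball $B_q$ is a disjoint union $W$ with
$$X\cap B_q\subseteq W\subseteq X\cap(B_q\cup R_q).$$
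It uses only sets contained in $X$, and $1_W$ is accurate by (11). Hence it uses more than $T$ sets.

For (ii), let $N=n$, $h=1$ and $\Delta=(m/c)^{1/(d-1)}$. We may assume that $n$, and hence $\Delta$, is large. If $n<\Delta\log^2\Delta$, the claimed bound is $O(1)$ and is trivial. Otherwise (3) holds. An exact answer is accurate, so Lemma 4.1 gives the bound for balls.

For halfspaces, write $x=(x',x_d)$ with $x'\in R^{d-1}$, and let $|x'|$ denote Euclidean length. Use the parabolic norm of Valtr [15], whose unit ball is $|x'|^2+|x_d|\le1$. It is curved at $\theta_0=(0,\dots,0,1)$. For $x\in U$ and $q\in Q$ we have $x_d-q_d\ge3\Delta/8>0$. Therefore $x\in B_q$ if and only if
$$\Big(x_d+\frac{|x'|^2}\Delta\Big)-\frac{2\,q'\cdot x'}\Delta\le\Delta+q_d-\frac{|q'|^2}\Delta .$$
The bijection $x\mapsto(x',\,x_d+|x'|^2/\Delta)$ thus turns each of these ball queries on $X$ into a halfspace query on the image of $X$. $\square$

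## 6 Conclusions.

For $d\ge3$, curved norms and unbounded $k$, the exponent of $\Delta$ in the method of Mount, Netanyahu, Silverman and Wu cannot be brought below $d-2$ by any near-linear family of stored subsets. This remains true with overlapping or nonconvex sets, and with polylogarithmic cancellation.

A gap of one remains between this bound and the upper bound of $d-1$. It arises in Lemma 3.1, which allows a single set a total gain of order $N$, enough for about $\Delta$ queries. We do not know which exponent is correct. Our argument also gives nothing for $d=2$, and it does not cover algorithms that may err or that store other functions of the coloring.

## References

[1] S. Arya, T. Malamatos, and D. M. Mount. On the importance of idempotence. In *Proc. 38th ACM Sympos. Theory Comput.*, pages 564–573, 2006.

[2] S. Arya and D. M. Mount. Approximate range searching. *Comput. Geom. Theory Appl.*, 17:135–152, 2000.

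[3] S. Arya, D. M. Mount, and J. Xia. Tight lower bounds for halfspace range searching. *Discrete Comput. Geom.*, 47:711–730, 2012.

[4] J. Beck. Irregularities of distribution. I. *Acta Math.*, 159:1–49, 1987.

[5] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, pages 65–70. Springer, 2014.

[6] H. Brönnimann, B. Chazelle, and J. Pach. How hard is half-space range searching? *Discrete Comput. Geom.*, 10:143–155, 1993.

[7] B. Chazelle. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.*, 2:637–666, 1989.

[8] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Proc. 27th ACM-SIAM Sympos. Discrete Algorithms*, 2016. arXiv:1507.01768.

[9] T. van der Horst, M. Löffler, and F. Staals. Chromatic $k$-nearest neighbor queries. In *Proc. 30th European Sympos. Algorithms*, 2022. arXiv:2205.00277.

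[10] K. G. Larsen. On range searching in the group model and combinatorial discrepancy. *SIAM J. Comput.*, 43:673–686, 2014.

[11] J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.*, 10:157–182, 1993.

[12] D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. Chromatic nearest neighbor searching: A query sensitive approach. *Comput. Geom. Theory Appl.*, 17:97–119, 2000.

[13] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61:1025–1045, 2008.

[14] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press, 1993.

[15] P. Valtr. Strictly convex norms allowing many unit distances and related touching questions. Manuscript, 2005.
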